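\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\no}[1]{\overline{#1}}
\newcommand{\F}{\mathcal F}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\R}{\mathcal R}
\newcommand{\E}{\mathbb E}
\newcommand{\prev}{\mathbb P}

\title{Sharp Bounds for the Conjunction of Conditional Events\\
without Independence Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gilio and Sanfilippo define the conjunction of $n$ conditional events as a
conditional random quantity. Its prevision $\mu$ is the probability of the
conjunction in one particular Boolean model of conditionals, singled out by an
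independence assumption. We determine what $\mu$ implies when this assumption
is dropped. Consider any Boolean model which satisfies the identities of
Flaminio, Godo and Hosni and gives every conditional event of the underlying
algebra its conditional probability. Under arbitrary logical dependencies, and
allowing conditioning events of probability zero, we prove that the probability
$q$ of the conjunction satisfies
\[
\max\{n\mu^{1/n}-(n-1),\,0\}\le q\le \mu^{1/n}.
\]
Every pair $(\mu,q)$ in this region occurs for a suitable family, conditional
probability and model. In particular $q\ge 1+\log\mu$ for every $n$, and the
smallest value of $q$ lies within $(1-\mu)^2$ of $\mu$. The lower bound is
enforced by an explicit combination of ordinary conditional bets, and there are
dual bounds for disjunction. Finally, if all the conditioning events have
probability at least a fixed $\delta>0$, we show that $1-\mu$ exceeds $1-q$ by
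a factor of at most $O(\log\log n/\log\log\log n)$. This order is optimal for
$\delta\le 1/3$.
\end{abstract}

\section{Introduction}

Since the work of de Finetti \cite{deF} and Adams \cite{Adams}, the probability
of a simple conditional has commonly been identified with a conditional
probability. This identification does not settle the probability of a
conjunction of conditionals. One answer has been reached by several routes: the
sequence models of van Fraassen \cite{vF}, the theories of McGee \cite{McGee}
and Kaufmann \cite{Kauf}, and the conditional random quantities of Gilio and
Sanfilippo \cite{GS14}. In \cite{GS19}, which is our starting point, Gilio and
Sanfilippo define the conjunction $\C_n$ of $n$ conditional events under
coherence. They prove the Fr\'echet-Hoeffding bounds for its prevision and use
it to characterize Adams' p-entailment. Coherence conditions and the sharpness
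of these bounds under logical independence are studied in \cite{GS20,GS21}.

The prevision $\mu$ of $\C_n$ embodies an assumption. When some conjuncts turn
out to be true and the others void, the remaining ones are valued at their
original prevision, whatever has been observed. McGee states a corresponding
independence principle, which has been disputed by Lance \cite{Lance}; see also
\cite{Edg,Brad}. The issue has a precise form in the Boolean algebras of
conditionals of Flaminio, Godo and Hosni \cite{FGH}. Such an algebra carries,
in general, many probabilities which agree with a given conditional
probability. We call them \emph{Boolean models}. The canonical one gives the
conjunction probability $\mu$ (see \cite{FGGS}), while another may give it a
different probability $q$. How much does $\mu$ tell someone who accepts the
logic of conditionals and the conditional probabilities, but rejects the
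independence assumption?

The Fr\'echet-Hoeffding bounds give only $q\ge 1-n(1-\mu)$, which is of no use
for large families. We determine the exact set of possible pairs $(\mu,q)$. For
every family of $n$ conditional events, every coherent conditional probability
on a finite algebra containing their events, and every Boolean model of it,
\begin{equation}\label{eq:main}
\max\{n\mu^{1/n}-(n-1),\,0\}\;\le\; q\;\le\;\mu^{1/n}.
\end{equation}
Conversely, every pair in $[0,1]^2$ satisfying \eqref{eq:main} occurs for some
choice of these data. The two sides of \eqref{eq:main} are the
Fr\'echet-Hoeffding bounds for $n$ ordinary events of probability $\mu^{1/n}$.
The conditional events themselves may, however, have arbitrary probabilities
and arbitrary logical relations.

The main part of \eqref{eq:main} is the lower bound. It implies
$q\ge1+\log\mu$, with no dependence on $n$. For instance, if $\mu=0.95$, then
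every Boolean model gives the conjunction probability at least $0.948$, however
many conjuncts there are. Up to an error $(1-\mu)^2$, the prevision of $\C_n$
is therefore the \emph{least} probability which the logic and the conditional
probabilities allow. We also study how far $q$ can exceed $\mu$ when all the
conditioning events have probability at least a fixed $\delta\in(0,1/3]$. The
largest possible ratio $(1-\mu)/(1-q)$ then has order exactly
$\log\log n/\log\log\log n$. To our knowledge these results are new.

We use three tools from earlier work. The description of Boolean models by
rankings comes from \cite{FGH}. The quantities which all models share are the
Block-Marschak sums of random utility theory \cite{BM,Falm,Fior}. The third
tool is the exponential formula of Sparre Andersen and Spitzer \cite{SA,Spi},
extended to exit times from a semigroup by Mogul'ski\u{\i} and
Pecherski\u{\i} \cite{MP}. The main new step compares the exponent in that
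formula with the price of a combination of ordinary conditional bets.

Section~\ref{sec:prel} fixes the notation and recalls the facts we need on
conjunction and Boolean models. Section~\ref{sec:exp} gives the exponential
formula for $\mu$. In Section~\ref{sec:bets} we construct the combination of
bets and estimate its price. In Section~\ref{sec:FH} we obtain
\eqref{eq:main}, its sharpness, and the dual result for disjunction.
Section~\ref{sec:delta} treats conditioning events of non-negligible
probability, and Section~\ref{sec:concl} concludes. The longer proofs are
collected in Appendix~\ref{app}. All logarithms are natural.

\section{Some Preliminaries}\label{sec:prel}

\subsection{Conditional events and coherence}

Let $\F=\{E_1|H_1,\dots,E_n|H_n\}$ be a family of conditional events, not
necessarily distinct, with $H_i\ne\emptyset$. Put $J_n=\{1,\dots,n\}$. Let
$\Omega$ be the set of constituents (atoms) of a finite algebra containing all
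the $E_i$ and $H_i$. We identify events with subsets of $\Omega$ and with their
indicators, and we write $a$ for $\{a\}$.

A \emph{conditional probability} $P$ assigns to each $H\neq\emptyset$ a
probability $P(\cdot|H)$ with $P(H|H)=1$, in such a way that
\[
P(A|H')=P(A|H)P(H|H')\qquad(A\subseteq H\subseteq H').
\]
An assessment on conditional events of the algebra is coherent exactly when it
extends to such a $P$ \cite{CS}. As a random quantity, $E|H$ is
$EH+P(E|H)\no H$. We write $P(A)=P(A|\Omega)$ and $p_a=P(a)$. We call $P$
\emph{positive} if $p_a>0$ for every $a\in\Omega$.

\begin{remark}\label{rem:dense}
Every $P$ is a limit of positive conditional probabilities. Let $\Omega_0$ be
the support of $P(\cdot|\Omega)$, let $\Omega_1$ be the support of
$P(\cdot|\Omega\setminus\Omega_0)$, and so on. Give $a\in\Omega_j$ the weight
$\varepsilon^jP(a|\Omega_j)$, normalize, and let $\varepsilon\to0$.
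\end{remark}

\subsection{Quasi conjunction, conjunction, and disjunction}

For $V\subseteq J_n$ we set
\[
H_V=\bigvee_{i\in V}H_i,\qquad L_V=\bigvee_{i\in V}\no{E_i}H_i,\qquad
G_V=H_V\setminus L_V .
\]
When $V\ne\emptyset$, the conditional event $G_V|H_V$ is Adams' quasi
conjunction of the subfamily indexed by $V$. For $a\in\Omega$, let
$V_a=\{i\in V:a\notin H_i\}$ index the members of this subfamily which are void
at $a$.

The conjunction $\C_V=\bigwedge_{i\in V}(E_i|H_i)$ of \cite{GS19} is the random
quantity, conditional on $H_V$, with values
\[
\C_V(a)=\begin{cases}0,& a\in L_V,\\ x_{V_a},& a\notin L_V,\end{cases}
\qquad\text{where } x_V=\prev(\C_V),\quad x_\emptyset=1.
\]
Given $P$, linearity of conditional prevision yields
\begin{equation}\label{eq:rec}
x_V=\sum_{a\in G_V}P(a|H_V)\,x_{V_a}\qquad(V\neq\emptyset).
\end{equation}
Here $V_a$ is a proper subset of $V$. Hence \eqref{eq:rec} determines every
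$x_V$ as a polynomial in the values of $P$. We write
\[
\C_n=\C_{J_n},\qquad \mu=\prev(\C_n)=x_{J_n}.
\]
The disjunction $\D_n$ satisfies $\D_n=1-\bigwedge_{i=1}^n(\no{E_i}|H_i)$
\cite[Theorem~5]{GS19}.

\subsection{Boolean models and rankings}

\begin{definition}\label{def:model}
A \emph{Boolean model} of $P$ is a probability space, with probability $Q$,
together with events $[E|H]$, for all $E,H\subseteq\Omega$ with
$H\ne\emptyset$, such that:
\begin{enumerate}
\item[(B1)] for each $H$, the map $E\mapsto[E|H]$ preserves conjunction and
negation, and $[H|H]$ is the sure event;
\item[(B2)] $[A|H]\wedge[H|H']=[A|H']$ whenever $A\subseteq H\subseteq H'$;
\item[(B3)] $Q([E|H])=P(E|H)$.
\end{enumerate}
Given a model, we set $q=Q\big(\bigwedge_{i=1}^n[E_i|H_i]\big)$.
\end{definition}

Conditions (B1) and (B2) amount to the defining identities of \cite{FGH}. No
independence condition is imposed. A model on an infinite algebra restricts to
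a model on each finite subalgebra, so finiteness of $\Omega$ is no restriction
on our bounds.

The next three lemmas are known \cite{vF,FGH,FGGS,Falm}. We include their short
proofs. A \emph{ranking} is a list containing each element of $\Omega$ exactly
once.

\begin{lemma}\label{lem:rank}
Conditions {\rm(B1)} and {\rm(B2)} hold if and only if there is a random
ranking such that $[E|H]$ is the event ``the first element of $H$ in the
ranking belongs to $E$''.
\end{lemma}

\begin{proof}
Fix a point of the space. By (B1), for each $H$ there is a unique $c(H)\in H$
such that $[c(H)|H]$ is true, and $[E|H]$ is true exactly when $c(H)\in E$. By
(B2), if $H\subseteq H'$ and $c(H')\in H$, then $c(H)=c(H')$. Define
successively $a_k=c(\Omega\setminus\{a_1,\dots,a_{k-1}\})$. Then $c(H)$ is the
first $a_k$ which lies in $H$. The converse is immediate.
\end{proof}

From now on, a model is a random ranking satisfying (B3). For
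$S\subseteq\Omega$ and $a\notin S$, let $I_{S,a}$ indicate that the set of
elements ranked before $a$ is exactly $S$.

\begin{lemma}\label{lem:flow}
For every ranking,
\begin{equation}\label{eq:mob}
I_{S,a}=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,[a\,|\,\Omega\setminus T].
\end{equation}
A random ranking is a model of $P$ if and only if, for all $S$ and $a\notin S$,
the expectation of $I_{S,a}$ is
\[
b_P(S,a)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}P(a\,|\,\Omega\setminus T).
\]
\end{lemma}

\begin{proof}
For $a\notin T$ we have $[a|\Omega\setminus T]=\sum_{S\subseteq T}I_{S,a}$.
Both assertions follow by M\"obius inversion.
\end{proof}

A \emph{word} is a finite sequence of elements of $\Omega$, called its letters.
A word, or an infinite sequence, is \emph{clean} if for every $i$ its first
letter in $H_i$, when there is one, belongs to $E_i$. Thus $q$ is the
probability that the random ranking is clean.

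\begin{lemma}\label{lem:can}
Let $P$ be positive, and let $\omega_1,\omega_2,\dots$ be independent with
distribution $(p_a)$. Ranking the constituents by first occurrence gives a
model of $P$, called \emph{canonical}, in which $q=\mu$. An arbitrary $P$ also
has a model with $q=\mu$.
\end{lemma}

\begin{proof}
The first letter in $H$ has distribution $P(\cdot|H)$, which is (B3). Condition
on the first letter in $H_V$. This shows that the probabilities that the
sequence is clean for the subfamilies indexed by $V$ satisfy \eqref{eq:rec}.
For arbitrary $P$, use Remark~\ref{rem:dense} and take a convergent subsequence
of distributions on the finite set of rankings.
\end{proof}

We use $\Pr$ and $\E$ for probability and expectation in the canonical model.
The next example adapts a standard construction from random utility theory
\cite{Fish}.

\begin{example}\label{ex:four}
Let $e_1,f_1,e_2,f_2$ be four equally probable constituents, and take
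$E_i=e_i$ and $H_i=e_i\vee f_i$. The canonical model is uniform on the $24$
rankings, and $\mu=1/4$. Eight rankings list one of $H_1,H_2$ entirely before
the other. On these rankings we may couple the order within $H_1$ and the order
within $H_2$ arbitrarily, keeping their marginals, without changing the
expectation of any $I_{S,a}$. This gives models with every value
$q\in[1/6,1/3]$.
\end{example}

\section{An Exponential Formula for the Conjunction}\label{sec:exp}

Two properties of clean words follow directly from the definition:
\begin{equation}\label{eq:words}
\text{prefixes of clean words are clean, and so are concatenations of clean
words.}
\end{equation}

\begin{definition}
A set $S\subseteq\Omega$ is \emph{admissible} if it is the set of letters of a
clean word.
\end{definition}

The empty set is admissible, and by \eqref{eq:words} so is a union of
admissible sets. Hence every $S$ has a largest admissible subset $K(S)$, which
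increases with $S$. The admissible sets form an antimatroid \cite{KLS}, but we
need only the following facts.

\begin{lemma}\label{lem:adm}
{\rm(i)} If a clean word meets $H_V$, then its first letter in $H_V$ belongs to
$G_V$. In particular, an admissible set which meets $H_V$ also meets $G_V$.

Now let $K$ be admissible and put $V=V(K)=\{i:K\cap H_i=\emptyset\}$.

{\rm(ii)} The set $K\cup\{a\}$ is admissible if and only if $a\notin L_V$.

{\rm(iii)} We have $K(S)=K$ if and only if $K\subseteq S\subseteq K\cup L_V$.
\end{lemma}

\begin{proof}
(i) If the first letter in $H_V$ belonged to $\no{E_i}H_i$ for some $i\in V$,
it would also be the first letter in $H_i$, and the word would not be clean.

(ii) If $a\notin L_V$, appending $a$ to a clean word with set of letters $K$
gives a clean word. If $a\in L_V$, then $K\cup\{a\}$ meets $H_V$ but not $G_V$,
so it is not admissible by (i).

(iii) Necessity follows from (ii). Conversely, if
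$K\subseteq S\subseteq K\cup L_V$, then $S$ misses $G_V$. By (i), $K(S)$ misses
$H_V\supseteq L_V$. Hence $K(S)=K$.
\end{proof}

For positive $P$ and $k\ge1$ we define
\begin{align*}
\gamma_k&=\Pr(\text{no cyclic rotation of }\omega_1\cdots\omega_k
\text{ is clean}),\\
\beta_k&=\Pr(\{\omega_1,\dots,\omega_k\}\text{ is not admissible}).
\end{align*}

\begin{theorem}\label{thm:exp}
If $P$ is positive, then, with the convention $e^{-\infty}=0$,
\[
\mu=\exp\Big(-\sum_{k\ge1}\frac{\gamma_k}{k}\Big)\le
\exp\Big(-\sum_{k\ge1}\frac{\beta_k}{k}\Big).
\]
\end{theorem}

\begin{proof}
This is proved in Appendix~\ref{app}.
\end{proof}

\begin{remark}
The vectors in $\mathbb N^\Omega$ with admissible support form an additive
semigroup, and $\mu$ is the probability that the vector of letter counts never
leaves it. The equality in Theorem~\ref{thm:exp} is thus a form of the
semigroup identity of \cite{MP}. We give a direct proof.
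\end{remark}

\section{Bounding the Conjunction by Conditional Bets}\label{sec:bets}

Call $(S,a)$ an \emph{exit} if $S$ is admissible and $S\cup\{a\}$ is not. The
number of exits made by the initial segments of a ranking is
\begin{equation}\label{eq:M}
M=\sum_{(S,a)\text{ exit}}I_{S,a}=\sum_{H\ne\emptyset}\sum_{a\in H}c_{a,H}\,[a|H].
\end{equation}
The integers $c_{a,H}$ are obtained by substituting \eqref{eq:mob}. They depend
on the events, but not on $P$. Consider the corresponding combination of bets
on ordinary conditional events, and its price:
\[
X=\sum_{H\ne\emptyset}\sum_{a\in H}c_{a,H}\,(a|H),\qquad
N=\prev(X)=\sum_{H\ne\emptyset}\sum_{a\in H}c_{a,H}\,P(a|H).
\]

\begin{theorem}\label{thm:bets}
For every family $\F$ of $n$ conditional events and every conditional
probability $P$:
\begin{enumerate}
\item[\rm(i)] $q\ge1-N$ in every Boolean model of $P$;
\item[\rm(ii)] $\C_n\ge1-X$ at every constituent;
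\item[\rm(iii)] $N\le n(1-\mu^{1/n})$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Suppose that a ranking is not clean. Let $a$ be the last letter of its
shortest prefix which is not clean, and let $S$ be the set of letters before
$a$. Then $S$ is admissible and $a\in L_{V(S)}$, so $(S,a)$ is an exit by
Lemma~\ref{lem:adm}(ii). Since $M\ge0$ always, we obtain
\begin{equation}\label{eq:point}
\bigwedge_{i=1}^n[E_i|H_i]\ \ge\ 1-M .
\end{equation}
By \eqref{eq:M} and (B3), $M$ has expectation $N$ in every model.

(ii) Let $P$ be positive. In the canonical model, the conditional expectations
of $[a|H]$ and of $\bigwedge_i[E_i|H_i]$ given $\omega_1$ are the values at
$\omega_1$ of $a|H$ and of $\C_n$. So the claim follows from \eqref{eq:point}.
Both sides are continuous in $P$, and Remark~\ref{rem:dense} gives the general
case.

(iii) This is proved in Appendix~\ref{app}.
\end{proof}

In Example~\ref{ex:four}, sixteen rankings have $M=1$ and two have $M=2$. Hence
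$N=5/6$, and $1-N=1/6$ is the exact minimum of $q$.

\section{Fr\'echet-Hoeffding Bounds for Boolean Models}\label{sec:FH}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\F$ be any family of $n$ conditional events, let $P$ be any conditional
probability, and let $\mu=\prev(\C_n)$. In every Boolean model of $P$,
\[
\max\{n\mu^{1/n}-(n-1),\,0\}\;\le\; q\;\le\;\mu^{1/n}.
\]
\end{theorem}

\begin{proof}
The lower bound follows from parts (i) and (iii) of Theorem~\ref{thm:bets}.

For the upper bound we may assume $q>0$. By Lemma~\ref{lem:adm}(i) and (B3),
$q\le P(G_V|H_V)$ for every nonempty $V$. We show by induction on $|V|$ that
$x_V\ge q^{|V|}$. This holds for $V=\emptyset$. In \eqref{eq:rec} we have
$|V_a|\le|V|-1$, so
\[
x_V\ge P(G_V|H_V)\,q^{|V|-1}\ge q^{|V|}.
\]
Taking $V=J_n$ gives $\mu\ge q^n$.
\end{proof}

The next result shows that $n$ and $\mu$ impose no other restriction on $q$.

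\begin{theorem}\label{thm:sharp}
For each $n$ there is a family of $n$ conditional events, with pairwise
incompatible conditioning events, for which every pair $(\mu,q)\in[0,1]^2$
satisfying \eqref{eq:main} is realized by some $P$ and some Boolean model of
$P$. Each such pair is also a limit of pairs realized with positive $P$.
\end{theorem}

\begin{proof}
This is proved in Appendix~\ref{app}.
\end{proof}

\begin{corollary}\label{cor:log}
Let $q_*$ be the minimum of $q$ over all Boolean models of $P$. Then
\[
\max\{1+\log\mu,\,0\}\le q_*\le\mu,\qquad \mu-q_*\le(1-\mu)^2,\qquad
1-q_*\le\frac{e}{e-1}\,(1-\mu).
\]
The first lower bound is the best one which depends on $\mu$ alone.
\end{corollary}

\begin{proof}
The models form a compact set of distributions, and $q_*\le\mu$ by
Lemma~\ref{lem:can}. We have $n(\mu^{1/n}-1)\ge\log\mu$, with convergence as
$n\to\infty$. Theorems~\ref{thm:main} and~\ref{thm:sharp} therefore give the
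first bound and its optimality.

Put $u=1-\mu$. If $\mu\le1/e$, then $\mu\le u^2$. If $\mu\ge1/e$, then
\[
\mu-q_*\le\mu-1-\log\mu=u^2\Big(\frac12+\frac u3+\frac{u^2}4+\cdots\Big)\le u^2,
\]
because the series increases with $u$ and equals $e/(e-1)^2<1$ at $u=1-1/e$.

Finally, $1-\mu\ge1-e^{-(1-q_*)}\ge(1-1/e)(1-q_*)$ by concavity.
\end{proof}

In particular, if $\mu>1/e$, the conjunction has positive probability in every
model. No smaller constant has this property.

\begin{corollary}
Let $\eta=\prev(\D_n)$, and let $q'=Q(\bigvee_i[E_i|H_i])$ in a Boolean model
of $P$. Then
\[
1-(1-\eta)^{1/n}\le q'\le\min\{n-n(1-\eta)^{1/n},\,1\},
\]
and every pair $(\eta,q')\in[0,1]^2$ satisfying these inequalities occurs.
Moreover, $\eta\ge(1-1/e)\,q'$.
\end{corollary}

\begin{proof}
Apply Theorems~\ref{thm:main} and~\ref{thm:sharp} and Corollary~\ref{cor:log}
to the family $\{\no{E_i}|H_i\}$, for which $\mu=1-\eta$ and $q=1-q'$.
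\end{proof}

The constant $1-1/e$ is familiar from the comparison of independent events with
arbitrarily correlated ones having the same marginals; see \cite{ADSY}. Here
the conditionals need not be independent, even in the canonical model.

\begin{example}\label{ex:long}
Let $n\ge2$. Give the constituents $e_1,\dots,e_n$ weight $1$, give a further
constituent $f$ weight $\varepsilon=1/(n-1)$, and normalize. Each of the
conditional events $e_i|(e_i\vee f)$ has probability $1-1/n$, so the usual
Fr\'echet-Hoeffding lower bound is $0$. On the other hand, \eqref{eq:rec} gives
$\mu=\prod_{k=1}^n k/(k+\varepsilon)$. By Corollary~\ref{cor:log},
\[
q\ge1-\frac{1+\log n}{n-1},
\]
which tends to $1$. This also shows that (B2) cannot be omitted. Without it,
these $n$ conditionals, whose conditioning events are distinct, could be
coupled arbitrarily, and $q=0$ would be possible.
\end{example}

\section{Conditioning Events of Non-negligible Probability}\label{sec:delta}

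By Corollary~\ref{cor:log}, the uncertainty $1-q$ never exceeds $1-\mu$ by more
than a constant factor. In the opposite direction, Theorem~\ref{thm:sharp}
allows $(1-\mu)/(1-q)$ to approach $n$. For large $n$, this is possible only
when some conditioning events have extremely small probability.

\begin{theorem}\label{thm:delta}
Assume that $\delta=\min_iP(H_i|H_1\vee\dots\vee H_n)>0$, and put
$\Lambda=1+(1+\log n)/\delta$. For every $\lambda>1$ and every Boolean model
of $P$,
\[
1-\mu\le\Big(1+\lambda+\frac{\log\Lambda}{\log\lambda}\Big)(1-q).
\]
\end{theorem}

\begin{proof}
This is proved in Appendix~\ref{app}.
\end{proof}

For large $\Lambda$, the choice $\lambda=\sqrt{\log\Lambda}$ gives a factor
$O(\log\Lambda/\log\log\Lambda)$. When $\delta$ is bounded below by a positive
constant, the factor is $O(\log\log n/\log\log\log n)$. This order cannot be
improved.

\begin{theorem}\label{thm:loglog}
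For every sufficiently large $n$ there are a family of $n$ conditional events,
a positive $P$ with $P(H_i)\ge1/3$ for all $i$, and a Boolean model of $P$ such
that
\[
1-\mu\ge\frac12,\qquad 1-q\le22\,\frac{\log\log\log n}{\log\log n}.
\]
\end{theorem}

\begin{proof}
This is proved in Appendix~\ref{app}.
\end{proof}

\section{Conclusions}\label{sec:concl}

We determined, for each $n$, all the possible pairs formed by the prevision of
a conjunction of $n$ conditional events and its probability in a Boolean model.
No logical dependence produces a greater disagreement than pairwise
incompatible conditioning events do. Uniformly in $n$, the prevision $\mu$ lies
within $(1-\mu)^2$ of the least probability allowed by the models. A high
prevision of the conjunction therefore has a meaning which does not depend on
the independence assumption. We also found the order of the largest ratio
$(1-\mu)/(1-q)$ when the conditioning events have probability at least a fixed
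$\delta\in(0,1/3]$.

The bounds are sharp over all families and probabilities. For a given family
and a given $P$, the range of $q$ can be narrower, as in
Example~\ref{ex:four}. The results do not cover iterated conditionals, and it
would be interesting to know whether comparable bounds hold for them.

\appendix
\section{Appendix}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
For a word $w$, let $|w|$ be its length and $p(w)$ the product of the
probabilities of its letters. Let $\pi_k$ be the probability that
$\omega_1\cdots\omega_k$ is clean, with $\pi_0=1$. By Lemma~\ref{lem:can},
$\pi_k$ decreases to $\mu$.

\emph{Step 1: factorization.} Call a nonempty clean word \emph{irreducible} if
none of its nonempty proper suffixes is clean. Given a nonempty clean word $w$,
cut it at the beginning of each of its nonempty clean suffixes. Each piece is a
prefix of a clean word, and so is clean. Each piece is also irreducible.
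Indeed, a nonempty proper clean suffix of a piece, followed by the rest of $w$,
would be clean by \eqref{eq:words} and would give a further cut.

Conversely, take any factorization of $w$ into irreducible words. A clean
suffix of $w$ begins at the start of every factor. None begins strictly inside
a factor, because its part in that factor would be clean. Thus the
factorization is unique. The number $\kappa(w)$ of factors equals the number of
nonempty clean suffixes of $w$.

For $0\le z<1$, put $A(z)=\sum_{w\text{ irreducible}}p(w)z^{|w|}$. Then
$\sum_{j\ge0}A(z)^j=\sum_{k\ge0}\pi_kz^k<\infty$, and hence
\begin{equation}\label{eq:log}
\log\sum_{k\ge0}\pi_kz^k=\sum_{j\ge1}\frac{A(z)^j}{j}
=\sum_{w\text{ clean},\ |w|\ge1}\frac{p(w)z^{|w|}}{\kappa(w)}.
\end{equation}

\emph{Step 2: rotations.} Let $w=uv$ be clean, with $v$ nonempty. Since $u$ is
clean, \eqref{eq:words} shows that $vu$ is clean if and only if $v$ is clean.
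Thus $\kappa(w)$ is the number of clean words among the $|w|$ rotations of $w$,
counted with multiplicity. Use this description to define $\kappa$ on all
nonempty words. Both $\kappa$ and $p$ are invariant under rotation. Averaging
over the $k$ rotations gives
\[
\sum_{w\text{ clean},\ |w|=k}\frac{p(w)}{\kappa(w)}
=\sum_{|w|=k,\ \kappa(w)>0}\frac{p(w)}{\kappa(w)}\cdot\frac{\kappa(w)}{k}
=\frac{1-\gamma_k}{k}.
\]
Substituting in \eqref{eq:log}, we obtain
\[
(1-z)\sum_{k\ge0}\pi_kz^k=\exp\Big(-\sum_{k\ge1}\frac{\gamma_kz^k}{k}\Big).
\]
Let $z\uparrow1$. The left side tends to $\mu$, and monotone convergence
applies to the sum on the right. Finally, a word with a clean rotation has an
admissible set of letters, so $\beta_k\le\gamma_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bets}(iii)]
Both sides are continuous in $P$, so we may assume that $P$ is positive. By
Lemma~\ref{lem:adm}(ii), at each exit the ranking meets some $H_i$ for the
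first time. Hence $M\le n$, which settles the case $\mu=0$.

Assume $\mu>0$. There is then a clean ranking. So $\Omega$ is admissible, and
$P(G_V)>0$ for all $V\ne\emptyset$ by Lemma~\ref{lem:adm}(i). Put
\[
B=\sum_{k\ge1}\frac{\beta_k}{k},\qquad \varphi(y)=-\log(1-y).
\]
By Theorem~\ref{thm:exp}, $\mu\le e^{-B}$. It suffices to prove that
\begin{equation}\label{eq:goal}
B\ge n\,\varphi(N/n),
\end{equation}
since this gives $\mu\le(1-N/n)^n$.

\emph{Step 1: integral expressions for $B$ and $N$.} Let the letters $\omega_k$
arrive at the times of an independent Poisson process of rate $1$. The first
arrival times of the constituents are then independent and exponential, with
rates $p_a$. Let $S_t$ be the set of constituents which have arrived by time
$t$, and put
\[
K_t=K(S_t),\qquad V_t=V(K_t),\qquad R_t=P(L_{V_t}).
\]
Let $K$ be admissible. By Lemma~\ref{lem:adm}(iii), the event $K_t=K$
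prescribes exactly which constituents outside $L_{V(K)}$ have arrived. It
places no condition on those in $L_{V(K)}$, a set disjoint from $K$. By
independence,
\begin{equation}\label{eq:kernel}
\Pr(S_t=K)=\Pr(K_t=K)\,e^{-tP(L_{V(K)})}.
\end{equation}
Summing over $K$ gives
\[
\E(1-e^{-tR_t})=\Pr(S_t\text{ is not admissible})
=\sum_{k\ge1}e^{-t}\frac{t^k}{k!}\beta_k .
\]
Integrating against $dt/t$, we find
\begin{equation}\label{eq:B}
B=\E\int_0^\infty\frac{1-e^{-tR_t}}{t}\,dt .
\end{equation}

Integration over the first arrival time of $a\notin K$ gives
$\E I_{K,a}=p_a\int_0^\infty\Pr(S_t=K)\,dt$. The exits are the pairs $(K,a)$
with $K$ admissible and $a\in L_{V(K)}$. Summing over them and using
\eqref{eq:kernel}, we find
\begin{equation}\label{eq:N}
N=\E\int_0^\infty R_t\,e^{-tR_t}\,dt .
\end{equation}

\emph{Step 2: at most $n$ stages.} The set $V_t$ decreases from $J_n$ to
$\emptyset$. Let $0=s_1<\dots<s_{d+1}$ be such that the intervals
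$[s_j,s_{j+1})$ are the maximal intervals on which $V_t$ is constant and
nonempty. Their number $d$ is random, but $d\le n$. After time $s_{d+1}$ both
integrands vanish.

Suppose that the $j$th stage exists. Condition on the history up to its
starting time, which is a stopping time. Write
\[
s=s_j,\qquad V=V_s,\qquad r=P(L_V),\qquad g=P(G_V)>0.
\]
By Lemma~\ref{lem:adm}(iii), no element of $G_V$ has arrived by time $s$. As
long as none has arrived, Lemma~\ref{lem:adm}(i) shows that $K_t$ misses $H_V$,
so that $V_t=V$. When some $a\in G_V$ arrives, $K_s\cup\{a\}$ is admissible by
Lemma~\ref{lem:adm}(ii), so $a$ enters $K_t$ and the stage ends. By the strong
Markov property, the length of the stage is exponential with rate $g$.

\emph{Step 3: comparison within a stage.} Let $B_j$ and $N_j$ be the
conditional expected contributions of this stage to the integrals in
\eqref{eq:B} and \eqref{eq:N}. Then
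\[
N_j=\int_0^\infty e^{-gu}\,r\,e^{-r(s+u)}\,du=e^{-rs}\frac{r}{g+r}<1.
\]
Since $(1-e^{-rt})/t=\int_0^re^{-vt}\,dv$, we also have
\[
B_j=\int_0^\infty e^{-gu}\int_0^re^{-v(s+u)}\,dv\,du
=\int_0^r\frac{e^{-vs}}{g+v}\,dv
\ \ge\ e^{-rs}\,\varphi\Big(\frac{r}{g+r}\Big)\ \ge\ \varphi(N_j).
\]
The last inequality holds because $\varphi$ is convex and $\varphi(0)=0$.

Put $B_j=N_j=0$ when the $j$th stage does not exist. By Jensen's inequality,
\[
B=\sum_{j=1}^n\E B_j\ge\sum_{j=1}^n\E\varphi(N_j)
\ge n\,\varphi\Big(\frac1n\sum_{j=1}^n\E N_j\Big)=n\,\varphi(N/n).
\]
This is \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\Omega=\{e_1,f_1,\dots,e_n,f_n\}$, with $E_i=e_i$ and $H_i=e_i\vee f_i$.
Put $x=\mu^{1/n}$. By \eqref{eq:main}, $q$ lies between the classical
Fr\'echet-Hoeffding bounds for $n$ events of probability $x$. So there are
indicators $\xi_1,\dots,\xi_n$, each of expectation $x$, which all equal $1$
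with probability $q$. Rank the blocks $H_1,\dots,H_n$ in this order, and place
$e_i$ before $f_i$ exactly when $\xi_i=1$.

Define $P(E|H)$ by (B3). We check the product rule for
$A\subseteq H\subseteq H'$. Let $H_i$ be the first block which meets $H'$.
\begin{itemize}
\item If $H$ misses $H_i$, then $P(A|H')=P(H|H')=0$.
\item If $H\cap H_i=H'\cap H_i$, then $P(H|H')=1$ and $P(A|H)=P(A|H')$.
\item Otherwise $H\cap H_i$ is a single constituent $a$. Both sides of the
product rule then equal $P(a|H')$ if $a\in A$, and $0$ if not.
\end{itemize}
So $P$ is a conditional probability, and the random ranking is a model of $P$
which is clean with probability $q$. Formula \eqref{eq:rec} becomes
$x_V=x\,x_{V\setminus\{\min V\}}$, whence $\prev(\C_n)=x^n=\mu$.

For the last assertion, let $Q$ be the distribution just constructed. Let
$P_\varepsilon\to P$ be positive, and fix $0<\alpha<1$. By
Lemmas~\ref{lem:flow} and~\ref{lem:can}, $b_P$ and $b_{P_\varepsilon}$ are
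nonnegative flows of value $1$ from $\emptyset$ to $\Omega$ in the acyclic
graph with edges $S\to S\cup\{a\}$, $a\notin S$ (cf.\ \cite{Fior}). Moreover,
$b_{P_\varepsilon}\to b_P$. For small $\varepsilon$, therefore,
$b_{P_\varepsilon}-(1-\alpha)b_P$ is a nonnegative flow of value $\alpha$.

Decompose this flow into paths, that is, into rankings, and add the resulting
measure to $(1-\alpha)Q$. By Lemma~\ref{lem:flow} we obtain a model of
$P_\varepsilon$. In it, the probability of the conjunction is within $\alpha$
of $q$. Since the prevision of $\C_n$ is continuous in $P$, the assertion
follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:delta}]
Restricting $P$ and the rankings to $H_{J_n}$ changes none of $\mu,q,\delta$.
So assume $\Omega=H_{J_n}$. Put $L=L_{J_n}$. If $L=\emptyset$, then $\mu=1$ and
there is nothing to prove. For $a\in L$, let $W_a=\{i:a\in\no{E_i}H_i\}$.

For nonempty $Z\subseteq L$, consider the following event: the first element
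$a$ of $Z$ in the ranking is also the first element of some $H_i$ with
$i\in W_a$. Its indicator is the sum of the $I_{S,a}$ for which $a\in Z$, $S$
misses $Z$, and $S$ misses some $H_i$ with $i\in W_a$. By
Lemma~\ref{lem:flow}, its probability $y_Z$ is the same in all models and is a
linear function of $P$. The event implies that the ranking is not clean, so
$1-q\ge y_Z$.

Put $h=1+\log\Lambda/\log\lambda$. It suffices to show that
\begin{equation}\label{eq:yZ}
\max_Zy_Z\ge\frac{1-\mu}{h+\lambda}.
\end{equation}
Both sides are continuous in $P$ where $\delta>0$. We may thus assume that $P$
is positive and compute in the canonical model.

For $a\in L$, let $\tau_a$ be the least $k$ such that
$\{\omega_1,\dots,\omega_k\}$ meets every $H_i$ with $i\in W_a$. Its mean
$t_a=\E\tau_a$ satisfies
\[
1\le t_a\le\sum_{k\ge0}\min\{1,ne^{-\delta k}\}
\le1+\int_0^\infty\min\{1,ne^{-\delta u}\}\,du=\Lambda .
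\]
If the sequence is not clean, then $\omega_k=a$ and $\tau_a\ge k$ for some
$a\in L$ and some $k$. The event $\tau_a\ge k$ depends only on the first $k-1$
letters. Therefore
\[
1-\mu\le\sum_{a\in L}p_at_a .
\]
Partition $L$ according to the integer $j$ for which
$\lambda^j\le t_a<\lambda^{j+1}$. There are at most $h$ nonempty classes, so
one of them, say $Z$, satisfies
\[
U:=\sum_{a\in Z}p_at_a\ge\frac{1-\mu}{h}.
\]
For every $a\in Z$ we also have $P(Z)\,t_a\le\lambda U$.

Let $T$ be the least $k$ with $\omega_k\in Z$, and let
$\sigma_a=\min\{\tau_a,T\}$. Summing over the value of $T$ gives
\[
y_Z=\sum_{a\in Z}\sum_{k\ge1}\Pr(\sigma_a\ge k,\ \omega_k=a)
=\sum_{a\in Z}p_a\,\E\sigma_a,\qquad
\Pr(T=\sigma_a)=P(Z)\,\E\sigma_a .
\]
Let $\tau'_a$ be defined as $\tau_a$, but from the letters after time
$\sigma_a$. It has mean $t_a$ and is independent of the history up to
$\sigma_a$. Since $\tau_a\le\sigma_a+\mathbf 1_{\{T=\sigma_a\}}\tau_a'$, we
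obtain for $a\in Z$
\[
t_a\le(1+P(Z)t_a)\,\E\sigma_a\le(1+\lambda U)\,\E\sigma_a .
\]
Consequently
\[
y_Z\ge\frac{U}{1+\lambda U}\ge\frac{1-\mu}{h+\lambda(1-\mu)}
\ge\frac{1-\mu}{h+\lambda},
\]
which proves \eqref{eq:yZ}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loglog}]
\emph{Step 1: the family.} Let $d$ be a large integer. Put $s_0=0$ and, for
$1\le j\le d$,
\[
u_j=d^{6j},\qquad s_j=d^{6j+4},\qquad\theta_j=d^{-6j-1}.
\]
Let $m=2s_d$. The set $\Omega$ consists of $m$ \emph{ordinary} constituents of
weight $1$, together with constituents $f_1,\dots,f_d$, where $f_j$ has weight
$m\theta_j$. Normalizing the weights defines $P$.

The family consists of all the conditional events $A|(A\vee f_j)$, where
$1\le j\le d$ and $A$ is a set of $m-u_j+1$ ordinary constituents. It has at
most $d\,2^m$ members. Each conditioning event has probability at least
$1/(2+2\sum_j\theta_j)\ge1/3$.

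Let $Y_j$ be the number of ordinary constituents ranked before $f_j$. A ranking
is clean exactly when $Y_j\ge u_j$ for all $j$.

\emph{Step 2: the canonical model.} We have
\[
\Pr(Y_j\ge k)=\prod_{i=0}^{k-1}\frac{m-i}{m-i+m\theta_j}.
\]
For $k\le m/2$ it follows that
\begin{equation}\label{eq:Y}
\Pr(Y_j<k)\le2k\theta_j,\qquad
\Pr(Y_j\ge k)\le(1+\theta_j)^{-k}\le\frac1{1+k\theta_j}.
\end{equation}
Let $\R$ be the event that $s_{j-1}\le Y_j<s_j$ for all $j$. By \eqref{eq:Y},
\begin{equation}\label{eq:R}
\Pr(\no\R)\le\frac3{d^2},\qquad\frac1{d+1}\le\Pr(Y_j<u_j)\le\frac2d .
\end{equation}

On $\R$, the ranking splits at fixed positions into $d$ segments and a
remainder. The $j$th segment consists of $f_j$ and of the ordinary constituents
whose ranks among the ordinary ones are $s_{j-1}+1,\dots,s_j$. Such a ranking
is specified by $Y_1,\dots,Y_d$ and by the order $\rho$ of the ordinary
constituents.

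The canonical probability of a ranking is the product, over its positions, of
the weight of the current element divided by the total weight not yet used. On
$\R$, the factor coming from the $j$th segment depends only on $Y_j$, and the
factor from the remainder is constant. Hence $\rho,Y_1,\dots,Y_d$ are
independent conditionally on $\R$. By \eqref{eq:R},
\[
\mu\le\frac3{d^2}+\Big(1-\frac1{d+1}+\frac3{d^2}\Big)^d .
\]
The right side tends to $1/e$, so $\mu\le1/2$ for large $d$.

\emph{Step 3: another model.} Leave the canonical distribution unchanged
outside $\R$. Conditionally on $\R$, keep the distribution of $\rho$ and of
each $Y_j$, but make all the $Y_j$ nondecreasing functions of one uniform
random variable independent of $\rho$.

On $\R$, each $I_{S,a}$ is a function of $\rho$ and of at most one $Y_j$,
namely the one whose segment contains position $|S|+1$. Its expectation is
therefore unchanged. By Lemma~\ref{lem:flow}, the new distribution is a model
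of $P$. In this model the events $\R\wedge(Y_j<u_j)$ are nested, so
\eqref{eq:R} gives
\[
1-q\le\frac3{d^2}+\frac2d\le\frac3d .
\]

\emph{Step 4: the number of conjuncts.} For large $d$ we have
$\log\log(d\,2^m)\le7d\log d$. Given a large $n$, put $\ell=\log\log n$ and
$d=\lfloor\ell/(7\log\ell)\rfloor$. Then $d\,2^m\le n$ and
$3/d\le22(\log\ell)/\ell$. Repeating members of the family brings their number
to exactly $n$, and changes neither $\mu$ nor $q$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Adams} E.~W. Adams. \emph{The Logic of Conditionals}. Reidel,
Dordrecht, 1975.

\bibitem{ADSY} S.~Agrawal, Y.~Ding, A.~Saberi, and Y.~Ye. Price of correlations
in stochastic optimization. \emph{Operations Research}, 60:150--162, 2012.

\bibitem{BM} H.~D. Block and J.~Marschak. Random orderings and stochastic
theories of responses. In \emph{Contributions to Probability and Statistics},
pages 97--132. Stanford University Press, 1960.

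\bibitem{Brad} R.~Bradley. Multidimensional possible-world semantics for
conditionals. \emph{Philosophical Review}, 121:539--571, 2012.

\bibitem{CS} G.~Coletti and R.~Scozzafava. \emph{Probabilistic Logic in a
Coherent Setting}. Kluwer, Dordrecht, 2002.

\bibitem{deF} B.~de Finetti. La logique de la probabilit\'e. In \emph{Actes du
Congr\`es International de Philosophie Scientifique, Paris, 1935}, volume IV,
1936.

\bibitem{Edg} D.~Edgington. On conditionals. \emph{Mind}, 104:235--329, 1995.

\bibitem{Falm} J.-C. Falmagne. A representation theorem for finite random scale
systems. \emph{Journal of Mathematical Psychology}, 18:52--72, 1978.

\bibitem{Fior} S.~Fiorini. A short proof of a theorem of Falmagne.
\emph{Journal of Mathematical Psychology}, 48:80--82, 2004.

\bibitem{Fish} P.~C. Fishburn. Stochastic utility. In \emph{Handbook of Utility
Theory}, volume~1. Kluwer, Dordrecht, 1998.

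\bibitem{FGGS} T.~Flaminio, A.~Gilio, L.~Godo, and G.~Sanfilippo. On
conditional probabilities and their canonical extensions to Boolean algebras of
compound conditionals. \emph{International Journal of Approximate Reasoning},
159:108943, 2023.

\bibitem{FGH} T.~Flaminio, L.~Godo, and H.~Hosni. Boolean algebras of
conditionals, probability and logic. \emph{Artificial Intelligence},
286:103347, 2020. arXiv:2006.04673.

\bibitem{GS14} A.~Gilio and G.~Sanfilippo. Conditional random quantities and
compounds of conditionals. \emph{Studia Logica}, 102:709--729, 2014.

\bibitem{GS19} A.~Gilio and G.~Sanfilippo. Generalized logical operations among
conditional events. \emph{Applied Intelligence}, 49:79--102, 2019.
arXiv:1804.10447.

\bibitem{GS20} A.~Gilio and G.~Sanfilippo. Algebraic aspects and coherence
conditions for conjoined and disjoined conditionals. \emph{International
Journal of Approximate Reasoning}, 126:98--123, 2020. arXiv:1909.11996.

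\bibitem{GS21} A.~Gilio and G.~Sanfilippo. Compound conditionals,
Fr\'echet-Hoeffding bounds, and Frank t-norms. \emph{International Journal of
Approximate Reasoning}, 136:168--200, 2021. arXiv:2010.14382.

\bibitem{Kauf} S.~Kaufmann. Conditionals right and left: Probabilities for the
whole family. \emph{Journal of Philosophical Logic}, 38:1--53, 2009.

\bibitem{KLS} B.~Korte, L.~Lov\'asz, and R.~Schrader. \emph{Greedoids}.
Springer, Berlin, 1991.

\bibitem{Lance} M.~Lance. Probabilistic dependence among conditionals.
\emph{Philosophical Review}, 100:269--276, 1991.

\bibitem{McGee} V.~McGee. Conditional probabilities and compounds of
conditionals. \emph{Philosophical Review}, 98:485--541, 1989.

\bibitem{MP} A.~A. Mogul'ski\u{\i} and E.~A. Pecherski\u{\i}. On the first exit
time out of a semigroup in $R^m$ for a random walk. \emph{Teoriya Veroyatnostei
i ee Primeneniya}, 22(4):837--844, 1977.

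\bibitem{SA} E.~Sparre Andersen. On the fluctuations of sums of random
variables II. \emph{Mathematica Scandinavica}, 2:195--223, 1954.

\bibitem{Spi} F.~Spitzer. A combinatorial lemma and its application to
probability theory. \emph{Transactions of the American Mathematical Society},
82:323--339, 1956.

\bibitem{vF} B.~C. van Fraassen. Probabilities of conditionals. In
\emph{Foundations of Probability Theory, Statistical Inference, and Statistical
Theories of Science}, volume~I, pages 261--308. Reidel, Dordrecht, 1976.

\end{thebibliography}
\end{document}
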